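\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{framed}
\usepackage[framed]{ntheorem}
\newframedtheorem{frm-thm}{Theorem}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}

\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C^{(2)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of the learnability hierarchy\\
for CSS codes on the higher Nishimori manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite CSS code whose wavefunction is deformed with nonnegative couplings and then probed by Gaussian weak measurements of the same strengths. Ebisu and Honda showed that the learnability of a product of spin observables is at least the product of their learnabilities. We give a self-contained proof of this theorem that consists of two one-line computations. Given the true spin configuration, the posterior coupling of every violated interaction is a centered Gaussian, so its sign can be reversed without changing the distribution. This identifies the learning correlators with the clean ones. It also writes every clean correlator as a mean square, which is the only positivity that Ginibre's two-copy argument requires. The proof uses no replica limit, sum over gauge transformations, Gaussian integral, series expansion, or quoted correlation inequality. The same idea proves the corresponding identity for pure electric observables of finite group quantum doubles, in the pure-gauge sector and with matched isotropic Gaussian measurements.
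\end{abstract}

\tableofcontents

\section{Introduction}

A weak measurement of a quantum code leaves a noisy classical record, from which one may try to estimate a nonlocal observable. For an observable with values $\pm1$, the quality of the best estimate is measured by the mean square of its posterior expectation. This quantity is called the learning correlator, or Edwards--Anderson (EA) correlator. Since observables can be multiplied, one would like to know what the learning correlators of two observables say about that of their product.

Exact answers are available when the strength of a Gaussian measurement equals the coupling of the prior distribution. For the Ising model, Patil et al.~\cite{Patil} and Wiese, Das and Nahum~\cite{Wiese} found that on this \textit{higher Nishimori line} the EA correlator equals the correlator of the unmeasured, or clean, model. Potts models are treated in~\cite{Potts}. Nishimori~\cite{Nishimori26} obtained the same equality in the language of spin glasses with correlated disorder. Ebisu and Honda~\cite{EH} extended it to Calderbank--Shor--Steane (CSS) codes by a replica argument. They combined it with the Griffiths--Kelly--Sherman (GKS) inequalities~\cite{Griffiths,KS} to obtain their main theorem~\cite[Theorem~1]{EH}: for matched nonnegative couplings, the learning correlator of a product is at least the product of the learning correlators.

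It is known that replicas can be avoided; see~\cite[App.~C]{Patil}, \cite[Sec.~5.2]{EH} and~\cite{Nishimori26}. The shortest proof that we can assemble from earlier work has two independent halves. The first writes down the density of the random couplings and sums over all gauge transformations~\cite[Eqs.~(25), (27) and Sec.~V]{Nishimori26}. The second proves the first GKS inequality by a power series expansion and deduces the second one by Ginibre's two-copy argument~\cite{Ginibre69,Ginibre70,FV}.

In this work, we replace everything except the two-copy step by a single observation. Given the true configuration, the posterior couplings of the violated interactions are pure noise, and reversing their signs preserves their distribution. This gives the equality of learning and clean correlators in one line. Read from right to left, the equality says that a clean correlator is a mean square. The first GKS inequality therefore needs no separate proof, and one more line gives the theorem in its full generality.

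The tools are classical. Conditioning on the true configuration is the Bayesian view of the Nishimori line~\cite{Iba,ZK}. The sign reversal is one particular gauge transformation, and the same substitution is used in~\cite[Eq.~(19)]{Nishimori26} to compute an internal energy. The two-copy step is Ginibre's. Our contribution is to notice that this one reversal supplies both the identity and the positivity.

Section~\ref{sec:setup} describes the learning problem, and Sec.~\ref{sec:proof} contains the whole proof of the theorem. Section~\ref{sec:qd} is a supplement on the quantum double results of~\cite{EH}, and Sec.~\ref{sec:outlook} comments on other measurements. The appendix is used only in Sec.~\ref{sec:qd}.

\section{From weak measurements to random couplings}\label{sec:setup}

This section recalls the setting of~\cite{EH}. All systems are finite.

\subsection{Stabilizer generators and spin products}

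Take stabilizer generators $S_1,\dots,S_{N_s}$ of one Pauli type and Pauli operators $P_j$ of the other type, with $P_jS_k=(-1)^{A_{jk}}S_kP_j$. For $\sigma\in\{\pm1\}^{N_s}$ and $v\in\mathbb F_2^{N_s}$, set
\begin{equation}
 B_j(\sigma)=\prod_k\sigma_k^{A_{jk}},\qquad
 O_v(\sigma)=\prod_k\sigma_k^{v_k}.
\end{equation}
These functions are multiplicative under the componentwise product of configurations, and $O_vO_w=O_{v\oplus w}$. The binary matrix $A$ is arbitrary in what follows. For any real couplings $J=(J_j)$, we write
\begin{equation}
 \pi_J(s)\propto\exp\Big[\sum_jJ_jB_j(s)\Big],\qquad
 \langle O\rangle_J=\sum_s\pi_J(s)\,O(s)
 \label{eq:gibbs}
\end{equation}
for the Boltzmann distribution and its expectation.

\subsection{Deformed state and measurement record}

Let $|\Omega\rangle$ be fixed by every $P_j$, and put $|\sigma\rangle=\prod_kS_k^{(1-\sigma_k)/2}|\Omega\rangle$, so that $P_j|\sigma\rangle=B_j(\sigma)|\sigma\rangle$. As in~\cite{EH}, configurations that differ by a stabilizer relation label the same state, and inequivalent ones label orthonormal states. Every state has the same number of labels. For observables invariant under the relations, we may thus sum over all of $\{\pm1\}^{N_s}$.

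The deformed code state is proportional to $\sum_\sigma\sqrt{\pi_K(\sigma)}\,|\sigma\rangle$. It is measured with Kraus operators proportional to $\exp[-\sum_j\Delta_j(m_j-P_j)^2/4]$. These are diagonal in the states $|\sigma\rangle$, so the Born rule describes a classical experiment:
\begin{equation}
 \sigma\sim\pi_K,\qquad m_j=B_j(\sigma)+\xi_j/\sqrt{\Delta_j}.
\end{equation}
Here the $\xi_j$ are standard Gaussians, independent of each other and of the true configuration $\sigma$. Since $B_j^2=1$, Bayes' rule says that the posterior is $\pi_J$ with $J_j=K_j+\Delta_jm_j$. If $\Delta_j=0$, then $P_j$ is not measured and $J_j=K_j$. Knowing $J$ is the same as knowing the record, and hence
\begin{equation}
 \langle O\rangle_J=\E[O(\sigma)\mid J].
 \label{eq:bayes}
\end{equation}
The learning correlator is
\begin{equation}
 \CC_v:=\E\big[\langle O_v\rangle_J^2\big].
\end{equation}
The \textit{higher Nishimori manifold} is defined by $\Delta_j=K_j\ge0$ for all $j$. On it, the posterior couplings are
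\begin{equation}
 J_j=K_j\big(1+B_j(\sigma)\big)+\sqrt{K_j}\,\xi_j .
 \label{eq:J}
\end{equation}

\section{Higher Nishimori identity and correlator hierarchy}\label{sec:proof}

We first express the learning correlators through the clean model, and then derive the hierarchy.

\subsection{Reversing the couplings of violated interactions}

Put $J^\sigma_j:=B_j(\sigma)J_j$. The substitution $s\to s\sigma$ in~\eqref{eq:gibbs} gives
\begin{equation}
 \langle O_v\rangle_{J^\sigma}=O_v(\sigma)\,\langle O_v\rangle_J .
 \label{eq:flip}
\end{equation}
Given $\sigma$, the couplings~\eqref{eq:J} are independent. Those that change sign have $B_j(\sigma)=-1$, so they equal $\sqrt{K_j}\,\xi_j$ and are symmetric about zero. Thus \emph{$J^\sigma$ has the same distribution as $J$}. Using~\eqref{eq:bayes} in the first and last steps, we get
\begin{equation}
 \boxed{\;
 \CC_v
 =\E\big[O_v(\sigma)\langle O_v\rangle_J\big]
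 =\E\langle O_v\rangle_{J^\sigma}
 =\E\langle O_v\rangle_J
 =\langle O_v\rangle_K .\;}
 \label{eq:identity}
\end{equation}
The left side is a mean square, and the nonnegative couplings $K$ were arbitrary. Hence
\begin{equation}
 \langle O_v\rangle_L\ge0\qquad\text{for every $v$ and all couplings $L_j\ge0$.}
 \label{eq:positive}
\end{equation}

\subsection{Hierarchy of learning correlators}

Following Ginibre, draw $\sigma$ and $\sigma'$ independently from $\pi_K$ and let $t=\sigma\sigma'$. Given $t$, the configuration $\sigma$ has weight proportional to $\pi_K(\sigma)\pi_K(\sigma t)$. Its conditional distribution is therefore $\pi_{L(t)}$, where
\[
 L_j(t)=K_j\big(1+B_j(t)\big)\ge0 .
\]
Since $O_v(\sigma)O_w(\sigma')=O_w(t)\,O_{v\oplus w}(\sigma)$, conditioning on $t$ gives
\begin{equation}
 \langle O_v\rangle_K\langle O_w\rangle_K
 =\E\big[O_w(t)\,\langle O_{v\oplus w}\rangle_{L(t)}\big]
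 \le\E\langle O_{v\oplus w}\rangle_{L(t)}
 =\langle O_{v\oplus w}\rangle_K .
 \label{eq:twocopy}
\end{equation}
The inequality uses $O_w(t)\le1$ and~\eqref{eq:positive}. By~\eqref{eq:identity}, this reads $\CC_v\CC_w\le\CC_{v\oplus w}$. All factors are nonnegative, so the bound can be iterated. This proves the theorem of Ebisu and Honda.

\begin{frm-thm}[Exact correlator hierarchy]\label{thm:main}
Consider the learning problem of a finite CSS code with Gaussian weak measurements and $\Delta_j=K_j\ge0$ for all $j$. For all binary vectors $v,w$ and $v_1,\dots,v_M$,
\begin{equation}
 \CC_{v\oplus w}\ge\CC_v\,\CC_w,\qquad\quad
 \CC_{v_1\oplus\cdots\oplus v_M}\ge\prod_{\lambda=1}^M\CC_{v_\lambda}.
\end{equation}
\end{frm-thm}

The inequalities pass to infinite volume and long distance limits whenever these exist. The applications in~\cite{EH} to the rank-2 toric code and the X-cube model are therefore unchanged.

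The identity for several observables in~\cite[Sec.~3.2]{EH} was not needed above, but it follows from the same reversal. With $q=v_1\oplus\cdots\oplus v_M$,
\begin{equation}
 \E\prod_\lambda\langle O_{v_\lambda}\rangle_J
 =\E\prod_\lambda\langle O_{v_\lambda}\rangle_{J^\sigma}
 =\E\Big[O_q(\sigma)\prod_\lambda\langle O_{v_\lambda}\rangle_J\Big]
 =\E\Big[\langle O_q\rangle_J\prod_\lambda\langle O_{v_\lambda}\rangle_J\Big].
\end{equation}
Table~\ref{tab:compare} lists the steps of the present proof next to those of the earlier routes.

\begin{table}[ht]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.2}
\caption{Steps in three proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{p{0.17\textwidth}p{0.25\textwidth}p{0.26\textwidth}p{0.19\textwidth}}
\toprule
 & \textbf{Replica proof}~\cite{EH}
 & \textbf{Gauge sum}~\cite{Nishimori26} \textbf{with GKS}~\cite{FV}
 & \textbf{This work}\\
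\midrule
Density of the record
 & Integrated out in $R$ replicas
 & Written in terms of the partition function
 & Not needed\\
Symmetry step
 & Extra replica, permutation, gauge fixing, limit $R\to1$
 & Sum over all $2^{N_s}$ gauge transformations
 & One sign reversal\\
Positivity
 & Power series in sum and difference variables
 & Power series and parity of monomials
 & Contained in~\eqref{eq:identity}\\
Product bound
 & Two copies & Two copies & Two copies\\
\bottomrule
\end{tabular}
\end{table}

\section{Extension to finite group quantum doubles}\label{sec:qd}

The reversal has a counterpart for any finite group $G$, Abelian or not. We use it to reprove the matrix identity of~\cite[Sec.~5.2]{EH}. For completeness we then derive the inequalities of~\cite[Sec.~5.3]{EH}, under the positivity condition assumed there.

\subsection{Identity for matrix EA correlators}

On a finite connected oriented graph $(V,E)$, the pure-gauge sector consists of the edge configurations $g_ig_j^{-1}$ with $g\in G^V$. Let $D^\rho$ denote a unitary irreducible representation, with dimension $d_\rho$ and character $\chi_\rho$. For each measured pair $a=(e,\rho)$, where $e=(i,j)$, put
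\[
 F_a(g)=D^\rho(g_ig_j^{-1})/\sqrt{d_\rho}.
\]
This is a unit vector for the real inner product $X\cdot Y=\operatorname{Re}\Tr XY^\dagger$. With isotropic Gaussian measurements of matched strengths $\Delta_a=K_a>0$, the learning problem of~\cite{EH} is
\begin{equation}
 g\sim P_K,\qquad
 P_K(g)\propto\exp\Big[\sum_aK_aF_a(1)\cdot F_a(g)\Big],\qquad
 m_a=F_a(g)+\xi_a/\sqrt{K_a}.
\end{equation}
The $\xi_a$ are standard Gaussian vectors for this inner product, independent of each other and of $g$. The posterior weight of $s\in G^V$ is proportional to $\exp[\sum_aJ_a\cdot F_a(s)]$, where
\begin{equation}
 J_a=K_a\big(F_a(1)+F_a(g)\big)+\sqrt{K_a}\,\xi_a .
 \label{eq:qdJ}
\end{equation}
Fix vertices $x,y$ and an irreducible representation $\lambda$. The matrix EA correlator is
\begin{equation}
 Q_\lambda=\frac1{d_\lambda}\,\E\Tr\big[A_\lambda(J)A_\lambda(J)^\dagger\big],
 \qquad
 A_\lambda(J)=\E\big[D^\lambda(g_xg_y^{-1})\mid J\big].
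\end{equation}

Define $X_a^g=D^\rho(g_i)^{-1}X_aD^\rho(g_j)$. This map is orthogonal and sends $F_a(s)$ to $F_a(g^{-1}s)$. Substituting $s\to g^{-1}s$ in the posterior sum, and applying the map to~\eqref{eq:qdJ}, we find
\[
 A_\lambda(J^g)=D^\lambda(g_x)^{-1}A_\lambda(J)D^\lambda(g_y),\qquad
 J^g_a=K_a\big(F_a(g^{-1})+F_a(1)\big)+\sqrt{K_a}\,\xi^g_a .
\]
We have $P_K(g^{-1})=P_K(g)$, because $\operatorname{Re}\chi_\rho(g_i^{-1}g_j)=\operatorname{Re}\chi_\rho(g_ig_j^{-1})$. Given $g$, the noise $\xi^g$ is again standard Gaussian. So $(g^{-1},\xi^g)$ is distributed as $(g,\xi)$, and $J^g$ is distributed as $J$. As in~\eqref{eq:identity},
\begin{equation}
 \boxed{\;
 d_\lambda Q_\lambda
 =\E\Tr\big[A_\lambda(J)D^\lambda(g_yg_x^{-1})\big]
 =\E\Tr A_\lambda(J^g)
 =\E\Tr A_\lambda(J)
 =\E\,\chi_\lambda(g_xg_y^{-1}).\;}
 \label{eq:qdidentity}
\end{equation}
The last expression is $d_\lambda$ times the clean correlator.

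\subsection{Hierarchy of electric charges}

Assume in addition that, on every edge,
\begin{equation}
 \sum_\rho K_{e,\rho}\frac{\operatorname{Re}\chi_\rho(u)}{d_\rho}
 =c_e+\sum_{N\trianglelefteq G}\kappa_{e,N}\,\mathbf 1[u\in N],
 \qquad\kappa_{e,N}\ge0 .
 \label{eq:normal}
\end{equation}
Here we follow the random cluster argument of~\cite{EH}. The only simplification is a direct use of Schur's lemma, which replaces the counting in Appendix~D of that paper.

For each label $\alpha=((i,j),N)$ with $\kappa_\alpha>0$, let $z_\alpha=e^{\kappa_\alpha}-1$ and $H_\alpha=\{g\in G^V:g_iN=g_jN\}$. For a set $S$ of labels, let $H_S=\bigcap_{\alpha\in S}H_\alpha$, with $H_\varnothing=G^V$. This is a subgroup of $G^V$ containing all constant configurations. Expanding $P_K(g)\propto\prod_\alpha(1+z_\alpha\mathbf 1[g\in H_\alpha])$ shows that $P_K$ is the mixture of the uniform distributions on the $H_S$, with weights
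\[
 \mu(S)\propto|H_S|\prod_{\alpha\in S}z_\alpha .
\]

Let $T$ be the average of $D^\lambda(g_xg_y^{-1})$ over $H_S$. Then $D^\lambda(h_x)\,T\,D^\lambda(h_y)^{-1}=T$ for all $h\in H_S$. Taking $h$ constant gives $T=\tau I$ by Schur's lemma. If $\tau\ne0$, the same equation gives $D^\lambda(h_xh_y^{-1})=I$ for all $h\in H_S$, and this condition in turn gives $\tau=1$. By~\eqref{eq:qdidentity},
\[
 Q_\lambda=\mu(\mathcal A_\lambda),\qquad
 \mathcal A_\lambda=\{S:\ h_xh_y^{-1}\in\ker D^\lambda\text{ for all }h\in H_S\}.
\]
The events $\mathcal A_\lambda$ are increasing. For $\alpha\notin S$, we have
\[
 \frac{\mu(S\cup\{\alpha\})}{\mu(S)}=\frac{z_\alpha}{[H_S:H_S\cap H_\alpha]} .
\]
The index counts the left cosets of $H_\alpha$ that meet $H_S$, so the ratio is nondecreasing in $S$. Appendix~\ref{app:fkg} then gives $\mu(\mathcal A_\lambda\cap\mathcal A_\eta)\ge\mu(\mathcal A_\lambda)\mu(\mathcal A_\eta)$.

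If $\ker D^\lambda\subseteq\ker D^\nu$, then $\mathcal A_\lambda\subseteq\mathcal A_\nu$. If $\nu$ is a constituent of $\lambda\otimes\eta$, written $\nu\prec\lambda\otimes\eta$, then $\ker D^\lambda\cap\ker D^\eta\subseteq\ker D^\nu$ and so $\mathcal A_\lambda\cap\mathcal A_\eta\subseteq\mathcal A_\nu$. For matched strengths and under~\eqref{eq:normal}, we conclude that
\begin{equation}
 \boxed{\;
 \ker D^\lambda\subseteq\ker D^\nu\ \Longrightarrow\ Q_\nu\ge Q_\lambda,
 \qquad
 \nu\prec\lambda\otimes\eta\ \Longrightarrow\ Q_\nu\ge Q_\lambda Q_\eta .\;}
\end{equation}

\section{Outlook}\label{sec:outlook}

For CSS codes, the matching condition has an elementary meaning. On a violated interaction, the mean signal of the measurement exactly cancels the bias of the prior, and only symmetric noise remains.

The derivation of~\eqref{eq:identity} uses no other property of the Gaussian. Suppose that $K_j\ge0$, that the $B_j$ are measured independently, and that each posterior coupling $J_j$ is finite and is symmetric about zero when $B_j(\sigma)=-1$. Then~\eqref{eq:identity} holds with the same proof, and the clean inequality~\eqref{eq:twocopy} gives the hierarchy. An example is a binary outcome $m_j=\pm1$ that is a fair coin when $B_j=-1$ and has probability $e^{2\beta_jm_j}/(2\cosh2\beta_j)$ when $B_j=1$. If $e^{2K_j}=\cosh2\beta_j$, Bayes' rule gives $J_j=\beta_jm_j$. This is the correlated disorder of~\cite{Nishimori26}. Asymmetric binary protocols with an exact enlarged replica symmetry are also discussed in~\cite{Wiese}.

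For Gaussian measurements with $\Delta_j\ne K_j$, a violated coupling has mean $K_j-\Delta_j$, and the reversal changes its distribution. Our argument does not address the question, raised in~\cite{EH}, of what remains of the hierarchy in that case.

\appendix

\section{Positive correlation of increasing functions}\label{app:fkg}

Section~\ref{sec:qd} uses the following form of the Fortuin--Kasteleyn--Ginibre inequality~\cite{FKG}. We include the standard inductive proof.

Let $\mu$ be a strictly positive probability distribution on the subsets of a finite set $I$. Suppose that, for each $\alpha\in I$, the ratio $r_\alpha(S)=\mu(S\cup\{\alpha\})/\mu(S)$ is nondecreasing in $S\subseteq I\setminus\{\alpha\}$. Then $\Cov_\mu(f,h)\ge0$ for all nondecreasing functions $f$ and $h$.

The case $I=\varnothing$ is trivial. Otherwise fix $\alpha\in I$ and let $p=\mu(\alpha\in S)$. Let $\mu_0$ and $\mu_1$ be the distributions of $S\setminus\{\alpha\}$ given $\alpha\notin S$ and given $\alpha\in S$. Both satisfy the hypothesis on $I\setminus\{\alpha\}$. Write $f_0(S)=f(S)$ and $f_1(S)=f(S\cup\{\alpha\})$, and similarly for $h$. By induction,
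\[
 \mu_1(f_1)\ge\mu_1(f_0)=\frac{\mu_0(r_\alpha f_0)}{\mu_0(r_\alpha)}\ge\mu_0(f_0),
\]
and the same holds for $h$. Now
\begin{align*}
 \Cov_\mu(f,h)={}&(1-p)\Cov_{\mu_0}(f_0,h_0)+p\Cov_{\mu_1}(f_1,h_1)\\
 &+p(1-p)\big[\mu_1(f_1)-\mu_0(f_0)\big]\big[\mu_1(h_1)-\mu_0(h_0)\big].
\end{align*}
The first two terms are nonnegative by induction, and the third by the preceding display.

\end{document}
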